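# Tight Variational Autoencoders Report Only Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions based on a variational autoencoder (VAE) can fail because the model is wrong or because inference is inaccurate. Both errors lower the variational bound, so a nearly optimal bound might be expected to certify good decisions. We prove that in high dimension it can rule them out. Consider an arbitrary measurable decoder with Gaussian observation noise, and a diagonal Gaussian encoder whose means and variances depend arbitrarily on the data. If the bound per data coordinate approaches the negative entropy, then the decoder output is asymptotically affine in the encoder's sufficient statistics, with coefficients that depend on the observation. For light-tailed data, the reported posterior marginals of the signal are asymptotically Gaussian. This persists under importance sampling with subexponentially many particles. For independent signals, such tight VAEs always exist, and their marginals can be correct only if the signal law is Gaussian. If that law has a gap in its support, all reported uncertainty vanishes, the estimation risk doubles, and Bayesian false discovery rate control fails. For bounded signals, multiple importance sampling with $M$ proposals has at least $1+1/M$ times the Bayes risk.

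## 1 Introduction

Auto-encoding variational Bayes fits a generative model and an approximate posterior by maximizing the evidence lower bound (ELBO) [2] or its importance-weighted version (IWELBO) [3]. In scientific applications the fitted pair is then used to make decisions, such as which genes to call differentially expressed.

Lopez et al. [1] asked whether these decisions are good. They identified two sources of error, the model and the approximate posterior, and analyzed both for probabilistic PCA (pPCA). They recommend selecting a model by held-out IWELBO and combining several proposals by multiple importance sampling [4]. This leaves a basic question open. Suppose that data and network capacity are unlimited, and that both errors become negligible per coordinate. Do the decisions approach those of the Bayes rule?

We show that they generally do not. A tight bound forces the reported marginals to be Gaussian, whatever the decoder. Among models with independent, identically distributed signals, the Gaussian one, an instance of pPCA, is the only one for which these marginals can be right.

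The closest earlier result is due to Shekhovtsov et al. [6], who build on Arnold and Strauss [5]. They show that an *exactly* tight exponential-family VAE is a generalized linear model. Their stability theorem concerns discrete spaces and a vanishing total gap, and its constant grows at least quadratically with the number of latent states. We allow a total gap of $o(G)$ in dimension $G$. Global linearity is false in this regime, and the decoder may be discontinuous. Other studies treat vanishing observation noise [7], decoders that quantize the training set [8], or examples of downstream failure [9].

The connection between VAEs and lossy compression is well known [12]. So is the fact that a good compressor, run at the noise level, behaves like a posterior sampler and pays twice the Bayes risk [10, 11]. Those results concern a single reconstruction. They leave open whether averaging over a stochastic encoder recovers the posterior. It does for pPCA, and optimal hybrids of quantization and linear encoding also exist for Gaussian sources [13]. Our contribution is a converse that limits the randomness of every tight Gaussian encoder.

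Section 2 defines the procedures, Section 3 states the structure theorem, and Section 4 derives its consequences for decisions. Proofs are in Appendix A.

## 2 Background

We write $[A\mid B]$ for a conditional law, $\mathrm{ent}$ for differential or discrete entropy, and $\mathcal W_2$ for the quadratic Wasserstein distance. Point masses count as Gaussian laws.

### 2.1 Auto-encoding variational Bayes

The observation $X\in\mathbb R^G$ has a density $p_*$ with finite entropy. The model $p(x,z)$ is
$$z\sim\mathcal N(0,I_k),\qquad x\mid z\sim\mathcal N(f(z),I_G),$$
where $f$ is measurable. Decisions concern the signal $f(z)$. A *proposal* has the form
$$q(\cdot\mid x)=\mathcal N\big(\mu(x),\operatorname{diag}\sigma^2(x)\big),$$
with arbitrary measurable $\mu$ and $\sigma>0$.

### 2.2 Approximation of posterior expectations

A *procedure* consists of a decoder, proposals $q_1,\dots,q_M$, and particle counts $n_j\ge1$ with sum $n$. It draws $n_j$ particles from each $q_j$, all independently given $X$. Its weights and its bound are
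$$w(x,z)=\frac{p(x,z)}{\sum_j (n_j/n)\,q_j(z\mid x)},\qquad \mathcal L=\mathbb E\log\frac1n\sum_{l=1}^n w(X,z_l).$$
For $M=1$ this is the IWELBO, and for $n=1$ it is the ELBO. The proposals may have been fitted by any objective.

Select one particle $\tilde Z$ with probability proportional to its weight. Let $J$ be the index of its proposal, and put $H=f(\tilde Z)$. The self-normalized importance sampling estimate of the signal's posterior is $[H\mid X,z_1,\dots,z_n]$. Its average over the particles is $[H\mid X]$, which for $n=1$ is the plugin estimate. Either of these two laws may serve as the *reported posterior* below.

### 2.3 Tightness

The *deficit* of a procedure is
$$\varepsilon=\frac{-\mathrm{ent}(X)-\mathcal L+\log n}{G}.$$
The numerator is the sum of three nonnegative terms: the model error $\mathrm{KL}(p_*\|p)$, the variational gap $\mathbb E\log p(X)-\mathcal L$, and $\log n$.

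A sequence of data laws and procedures is **tight** if $\varepsilon\to0$ and, for a fixed constant $C_0$,
$$k\le C_0G,\qquad \mathbb E|X|^2\le C_0G.$$

## 3 Theoretical analysis for arbitrary decoders

Let $\nu_g=[H_g\mid X,J]$, with mean $m_g$ and variance $s_g^2$, and put $m=(m_g)_{g\le G}$.

**Theorem 1** *(Structure of tight procedures).* Consider any tight sequence.

(i) There are $\xi\sim\mathcal N(0,I_k)$, independent of $(X,J)$, and functions $a_i,b_i$ of $(X,J)$ with values in $\mathbb R^G$, such that
$$\frac1G\,\mathbb E\Big|H-m-\sum_{i=1}^k\big(a_i\xi_i+b_i(\xi_i^2-1)\big)\Big|^2\longrightarrow0 .$$
For $n=1$, $\xi$ is the encoder's reparameterization noise.

(ii) If also $G^{-1}\sum_g\mathbb Ee^{\lambda|X_g|}$ stays bounded for every $\lambda>0$, then
$$\frac1G\sum_{g=1}^G\mathbb E\,\mathcal W_2^2\big(\nu_g,\mathcal N(m_g,s_g^2)\big)\longrightarrow0 .$$

The theorem assumes no independence between data coordinates, no smoothness of the networks, and no floor on the encoder variances. Because it holds along every sequence, the convergence is uniform in the dimension.

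The proof perturbs $X$ while holding the latent variable fixed, and measures how fast the encoder moves in Hellinger distance. A logarithmic Sobolev inequality bounds this speed from below by the total conditional variance of $H$. A Gaussian can move only through its first two moments, which bounds the speed from above by the variance that these moments explain. The constants in the two bounds agree, so no other variance remains.

## 4 Estimation and multiple testing

Now let $X_g=H_g^*+\text{noise}$ independently across $G\to\infty$ genes, with standard normal noise. The signals have a fixed law $\pi$ with all exponential moments finite. Write $\pi_x$ for the true posterior of one signal, $m_*(x)$ for its mean, and $\mathrm{mmse}$ for its expected variance.

### 4.1 Model selection

Tightness is what an unrestricted search for the best bound produces. This is a routine consequence of Shannon's rate-distortion theorem.

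**Proposition 1** *(Tight sequences exist).* For every such $\pi$ there is a tight sequence with $n=1$. Hence procedures with $k\le C_0G$ and $\log n=o(G)$ are tight whenever their bound is at least the best achievable ELBO minus $o(G)$.

### 4.2 Decisions from one proposal

Let $\hat m$ be the mean of the reported posterior. For a threshold $\delta>0$, put $A=\{h:|h|\ge\delta\}$, and let $\hat p_g$ be the reported probability that signal $g$ lies in $A$.

Following [1], we control the posterior expected false discovery rate. We rank genes by $\hat p_g$ and select the largest top set on which the average of $1-\hat p_g$ is at most $\alpha$. With true posterior probabilities, this rule has false discovery rate at most $\alpha$. Let FDP be the fraction of selected genes with $H_g^*\notin A$.

**Theorem 2** *(Decisions under a tight bound).* Consider any tight sequence with $M=1$.

(i) Unless $\pi$ is Gaussian,
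$$\liminf\frac1G\sum_g\mathbb E\,\mathcal W_2^2(\nu_g,\pi_{X_g})\ \ge\ \mathbb E\inf_{\gamma\text{ Gaussian}}\mathcal W_2^2(\gamma,\pi_{X_1})>0 .$$

(ii) If the support of $\pi$ is not all of $\mathbb R$, then
$$\frac1G\sum_g\mathbb Es_g^2\to0\qquad\text{and}\qquad\frac1G\,\mathbb E|\hat m-H^*|^2\to2\,\mathrm{mmse}.$$

(iii) Suppose that $\pi$ has no mass in a neighborhood of $\pm\delta$ and that $0<\pi(A)<1$. Then, for every nominal level $\alpha\in(0,1)$,
$$\mathrm{FDP}\ \ge\ (1-\alpha)\,\frac{\mathbb E\big[\pi_{X_1}(A)\,(1-\pi_{X_1}(A))\big]}{\pi(A)}-o_{\mathbb P}(1).$$

For example, let $\pi$ put mass $0.9$ at $0$ and $0.1$ at $2$, and take $\delta=1$. The ratio in (iii) is $\mathbb E(1+e^{2+2N}/9)^{-1}$ with $N$ standard normal. It exceeds $1/2$ because $e^2<9$. At a nominal level of 5%, more than 47% of the discoveries of *every* tight single-proposal procedure are asymptotically false.

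The encoder family can express the right answer here. Decode gene $g$ as $2\cdot\mathbf 1\{z_g>z_0\}$, and encode it with unit variance and mean $z_0+\operatorname{probit}\pi_{x_g}(A)$. The plugin estimate of the signal's posterior is then exact. By Theorem 2, this VAE loses order $G$ nats against the best ELBO, so model selection rejects it.

### 4.3 Multiple importance sampling

Theorem 1 describes the output of $M$ proposals as a mixture of $M$ Gaussians. For bounded signals, each proposal is worth at most one posterior draw, however many particles the tight procedure uses.

**Theorem 3** *(Risk with $M$ proposals).* If $\pi$ has bounded support, then every tight sequence with fixed $M$ satisfies
$$\liminf\frac1G\,\mathbb E|\hat m-H^*|^2\ \ge\ \Big(1+\frac1M\Big)\mathrm{mmse}.$$

The right side is the risk of averaging $M$ independent draws from the true posterior.

## 5 Discussion

Lopez et al. [1] argued that learning and decision-making call for different proposals. Our results locate a further conflict. In the setting of Theorem 3, a fixed collection of Gaussian proposals cannot have both a tight bound and Bayes-optimal risk, whichever objectives are used to fit them and whichever model is selected. The theorem also gives a reason to combine proposals: the obstruction weakens as their number grows, and it is unaffected by additional particles.

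The results concern population objectives and give no rate in $\varepsilon$. They require Gaussian noise of fixed variance and a latent dimension of order at most $G$. They do not cover count likelihoods, Student's t or flow proposals, or exact inference in the fitted model.

# Appendix A: Proofs

## A.1 Tools

We assume $\varepsilon\le1$. In A.1–A.3, constants $C$ depend only on $C_0$. We use the following standard facts.

* **(F1)** [14] If $q$ is a product law on $\mathbb R^k$, any law $r$ can be coupled to $q$ with expected Hamming distance at most $\sqrt{k\,\mathrm{KL}(r\|q)/2}$.
* **(F2)** [15] The triangular map $\Phi$ carrying $N\sim\mathcal N(0,I)$ to a law $r$ satisfies $\mathbb E|\Phi(N)-N|^2\le2\,\mathrm{KL}(r\|\mathcal N(0,I))$.
* **(F3)** [16] If $-\nabla^2\log q\succeq\sigma^{-2}I$, the means of $r$ and $q$ are at squared distance at most $2\sigma^2\mathrm{KL}(r\|q)$.
* **(F4)** [17] Under $\mathcal N(\cdot,\sigma^2I)$ we have $\mathcal D(u^2)\le2\sigma^2\mathbb E|\nabla u|^2$, where $\mathcal D(a)=\mathbb E[a\log a]-\mathbb Ea\log\mathbb Ea$.
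* **(F5)** [18] If $v_t=\sqrt tH+W$ with independent standard normal $W$, then $I(H;v_t)=\frac12\int_0^t\mathbb E|H-\mathbb E[H\mid v_s]|^2ds$. The integrand is continuous and nonincreasing.
* **(F6)** By Jensen's inequality, $\mathrm{KL}(r\|a)+\mathrm{KL}(r\|b)\ge-2\log\int\sqrt{ab}\ge\|\sqrt a-\sqrt b\|_2^2$.

The constructions in (F1) and (F2) proceed coordinate by coordinate and are measurable in any conditioning variables.

Call a triple $(X,Z,H)$ **$\varepsilon$-regular** if $[Z\mid X]=q_X:=\mathcal N(\mu(X),\operatorname{diag}\sigma^2(X))$ and
$$k+\mathbb E|X|^2+\mathbb E\sum_i|\log\sigma_i(X)|\le CG,\tag{1}$$
$$\mathbb E\,\mathrm{KL}\big([X\mid Z,H]\,\|\,\mathcal N(H,I)\big)+I(X;H\mid Z)\le\varepsilon G.\tag{2}$$
By (F2), $\mathbb E|H|^2\le CG$. Here $H$ need not be a function of $Z$.

**Lemma 1** *(Sparse edits carry little information).* Let $q_X$ satisfy (1). Suppose that $[Z\mid X]$ and $[Z'\mid X]$ both have expected divergence at most $\varepsilon G$ from $q_X$. Suppose that $Z$ and $Z'$ agree outside a random set $S$ with $\mathbb E|S|\le\delta G$. Let $T$ be any variable such that $(Z,T)$ and $Z'$ are independent given $\mathcal C=(X,S,Z_{-S})$. Then
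$$\mathrm{ent}(S)\le C\sqrt\delta\,G,\qquad I(X;S,Z'\mid Z,T)\le C(\varepsilon+\sqrt\delta)G.$$

*Proof.* Binary entropy at $p$ is at most $2\sqrt p$. Subadditivity and Cauchy–Schwarz give the first bound.

Consider the probability density $\zeta(u)=\big(2\pi|u|(1+\log^2|u|)\big)^{-1}$ on $\mathbb R$. For $z=\mu_i+\sigma_i\xi$ and $z'=\mu_i+\sigma_i\xi'$,
$$\frac{q_{X,i}(z')}{\zeta(z'-z)}\le C|\xi'-\xi|\big(1+|\log|\xi'-\xi||\big)^2(1+|\log\sigma_i|)^2 .$$
Consequently,
$$\log\frac{q_{X,i}(z')}{\zeta(z'-z)}\le\Gamma_i:=C\big(1+|\xi|+|\xi'|+|\log\sigma_i|^{1/2}\big).\tag{3}$$
At $(z,z')=(Z_i,Z_i')$, (1) and (F2) give $\sum_i\mathbb E\Gamma_i^2\le CG$.

Use $\prod_{i\in S}\zeta(\cdot-Z_i)$ as a reference law for $Z'_S$. It does not involve $X$, so
$$I(X;S,Z'\mid Z,T)\le\mathrm{ent}(S)+\mathbb E\,\mathrm{KL}\big([Z'_S\mid\mathcal C]\,\|\,q_{X,S}\big)+\mathbb E\sum_{i\in S}\Gamma_i .$$
By the chain rule, the middle term is at most $\mathbb E\,\mathrm{KL}([Z'\mid X,S]\|q_X)\le\varepsilon G+\mathrm{ent}(S)$. The last term is at most $C\sqrt\delta\,G$ by Cauchy–Schwarz. ∎

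**Lemma 2** *(Sparse edits barely move the signal).* Let $(X,Z,H)$ and $(X,Z',H')$ have the same $\varepsilon$-regular law. If the expected Hamming distance between $Z$ and $Z'$ is at most $\delta G$, then $\mathbb E|H-H'|^2\le C(\varepsilon+\sqrt\delta)G$.

*Proof.* Let $S$ be the set of differing coordinates and $\mathcal C=(X,S,Z_{-S})$. Draw a third pair from $[Z',H'\mid\mathcal C]$, independently of the other two given $\mathcal C$. By comparing each original pair with it, we may assume that the two pairs are independent given $\mathcal C$.

Lemma 1 bounds $I(X;S,Z'\mid Z,H)$. Moreover,
$$I(X;H'\mid Z,H,S,Z')\le I(X,S;H'\mid Z')\le\varepsilon G+\mathrm{ent}(S).$$
Adding (2), the law $[X\mid Z,H,S,Z',H']$ has expected divergence at most $C(\varepsilon+\sqrt\delta)G$ from $\mathcal N(H,I)$. By (F3), its mean $H+e$ satisfies $\mathbb E|e|^2\le C(\varepsilon+\sqrt\delta)G$. Since $(X,H)$ and $(X,H')$ have the same law,
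$$\tfrac12\mathbb E|H'-H|^2=\mathbb E\langle X-H,H'-H\rangle=\mathbb E\langle e,H'-H\rangle .$$
Hence $\mathbb E|H'-H|^2\le4\mathbb E|e|^2$. ∎

**Lemma 3** *(Weak observations barely move the mean).* Let $(X,Z,H)$ be $\varepsilon$-regular. Let $U$ be independent of $H$ given $(X,Z)$, with $[Z\mid X,U]$ a product law. If $I(Z;Y\mid X,U)\le\delta G$, then
$$\mathbb E\big|\mathbb E[H\mid X,U,Y]-\mathbb E[H\mid X,U]\big|^2\le C(\varepsilon+\delta^{1/4})G.$$

*Proof.* Given $(X,U,Y)$, use (F1) to couple $Z$ with $Z'\sim[Z\mid X,U]$. The expected Hamming distance is at most $C\sqrt\delta\,G$. Draw $H'$ from the kernel $[H\mid X,Z]$ evaluated at $(X,Z')$. The difference in the statement equals $\mathbb E[H-H'\mid X,U,Y]$. Apply Jensen's inequality and Lemma 2. ∎

## A.2 Rigidity of regular triples

Put $\xi_i=(Z_i-\mu_i(X))/\sigma_i(X)$ and $m(X)=\mathbb E[H\mid X]$. For $\psi$ with mean zero under $\mathcal N(0,1)$, define
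$$V=\frac1G\mathbb E|H-m(X)|^2,\qquad V(\psi)=\frac1G\sum_i\mathbb E\big|\mathbb E[H\psi(\xi_i)\mid X]\big|^2 .$$
By Bessel's inequality, $\sqrt{V(\psi)}$ is a seminorm bounded by $\sqrt V\|\psi\|_2$. Let $e_1(\xi)=\xi$ and $e_2(\xi)=(\xi^2-1)/\sqrt2$.

**Proposition 2.** Along any sequence of $\varepsilon$-regular triples with $\varepsilon\to0$, we have $V-V(e_1)-V(e_2)\to0$.

*Proof.* The expression is nonnegative. Pass to a subsequence on which all three terms converge, and write $V_\infty=\lim V$. We must show $V_\infty\le\lim(V(e_1)+V(e_2))$.

Limits along the sequence are always taken first, with all auxiliary parameters fixed. For nonnegative variables indexed by latent coordinates, write
$$\mathcal A(y_i)=\limsup\frac1G\sum_i\mathbb Ey_i.$$

*Step 1: A nearby observation.* By (F2) and (2), realize
$$X=H+\Phi(N),\qquad\mathbb E|\Phi(N)-N|^2=o(G).\tag{4}$$
Here $N\sim\mathcal N(0,I_G)$ is independent of $(Z,H)$, and $\Phi$ depends on $(Z,H)$. Fix $\tau\in(0,1)$, and put $\rho=e^{-\tau}$ and $t=(1-\rho)/(1+\rho)\le\tau/2$. With a fresh standard normal $W$, define
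$$N'=\rho N+\sqrt{1-\rho^2}\,W,\qquad X'=H+\Phi(N').$$
The pair $(X,X')$ is exchangeable given $(Z,H)$. Set
$$v=\frac{X'-\rho X}{\sqrt{1-\rho^2}},\qquad v^\circ=\sqrt t\,H+W .$$
By (4), $\mathbb E|v-v^\circ|^2=o(G)$.

By (2) and (4), $\mathrm{ent}(X'\mid Z,H)=\mathrm{ent}(W)+o(G)$. Data processing gives
$$I(X;X'\mid Z,H)\le I(N;N')=-\tfrac G2\log(1-\rho^2).$$
Hence $\mathrm{ent}(v\mid X,Z,H)\ge\mathrm{ent}(W)-o(G)$. Since $\mathbb E|v-\sqrt tH|^2=G+o(G)$, we obtain
$$\mathbb E\,\mathrm{KL}\big([v\mid X,Z,H]\,\|\,\mathcal N(\sqrt tH,I)\big)=o(G).\tag{5}$$
Changing the reference law to $\mathcal N(\sqrt t\,m(X),I)$ gives
$$I(Z;X'\mid X)\le\tfrac12tVG+o(G).\tag{6}$$
Lemma 3, with $U$ constant, now compares $\mathbb E[H\mid X,X']$ with $m(X)$. By exchangeability, the same bound holds for $m(X')$. Therefore
$$\limsup\frac1G\mathbb E|m(X)-m(X')|^2\le C\tau^{1/4}.\tag{7}$$

*Step 2: The speed of the encoder.* For fixed $(Z,H)$, regard $u_i(N)=\sqrt{q_{X,i}}$ as a function of $N$ with values in the unit sphere of $L^2(\mathbb R)$. Put
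$$d_i=\|u_i(N)-u_i(N')\|,\qquad r_i=[Z_i\mid X,X'].$$
Since $q_X$ is a product law, (6) implies
$$\mathcal A\big(\mathrm{KL}(r_i\|q_{X,i})\big)\le tV_\infty/2.\tag{8}$$
By exchangeability the same holds with $q_{X',i}$. Thus (F6) gives $\mathcal A(d_i^2)\le tV_\infty$.

Let $u_i^{(j)}$ be the Hermite component of $u_i$ of degree $j$ in $N$. Pass to a further subsequence on which $G^{-1}\sum_i\mathbb E\|u_i^{(j)}\|^2\to\beta_j$ for every $j$. We have
$$\mathbb Ed_i^2=2\sum_j(1-e^{-j\tau})\,\mathbb E\|u_i^{(j)}\|^2 .$$
The limiting normalized mass in degrees $j\ge1/\tau$ is therefore at most $C\tau$ for every $\tau$. No mass escapes to infinite degree, so $G^{-1}\sum_i\mathbb Ed_i^2\to2\sum_j(1-e^{-j\tau})\beta_j$. By monotone convergence,
$$\mathcal E:=\sum_jj\beta_j=\lim_{\tau\to0}\frac{\mathcal A(d_i^2)}{2\tau}<\infty .$$

Large increments do not contribute to this limit. To see this, let $\tilde u_i=P_su_i$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. Mehler's formula and Bessel's inequality give $\sum_g\|\partial_g\tilde u_i\|^2\le1/(2s)$ pointwise. The path $N\cos\theta+W\sin\theta$ has an independent standard normal velocity at each $\theta$. Integrating along it up to $\theta=\arccos\rho$ (the Maurey–Pisier argument) gives
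$$\mathbb E\|\tilde u_i(N)-\tilde u_i(N')\|^4\le C\tau^2/s^2.$$
One of the increments of $\tilde u_i$ and $u_i-\tilde u_i$ has norm at least $d_i/2$. So, for $\kappa>0$,
$$\frac{\mathcal A(d_i^2\mathbf 1\{d_i>\kappa\})}{\tau}\le8\sum_jj(1-e^{-js})^2\beta_j+\frac{C\tau}{s^2\kappa^2}.$$
Let $\tau\to0$ and then $s\to0$. For every $\kappa>0$, we conclude that
$$\lim_{\tau\to0}\frac{\mathcal A(d_i^2\mathbf 1\{d_i\le\kappa\})}{\tau}=2\mathcal E.\tag{9}$$

*Step 3: The bound $V_\infty\le4\mathcal E$.* Draw $(Z'',H'')$ afresh from $[Z,H\mid X]$. Put $\mathcal F=(Z,H,N')$ and $\mathcal I=I(N;Z'',H''\mid\mathcal F)$. Note that $[N\mid\mathcal F]=\mathcal N(\rho N',(1-\rho^2)I)$.

The vector $T=H''-m(X')$ is a function of $(\mathcal F,H'')$. By (F3) and Young's inequality,
$$\mathcal I\ge\mathbb E\langle N-\rho N',T\rangle-\tfrac12(1-\rho^2)\mathbb E|T|^2 .$$
The first term equals $(1-\rho^2)\mathbb E\langle N,m(X)-H\rangle$. By (4),
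$$\mathbb E\langle N,m(X)-H\rangle=\mathbb E\langle X-H,m(X)-H\rangle+o(G)=VG+o(G).$$
Also $\mathbb E|T|^2=VG+\mathbb E|m(X)-m(X')|^2$. Using (7),
$$\liminf\mathcal I/G\ge(1-\rho^2)\big(V_\infty/2-C\tau^{1/4}\big).\tag{10}$$

For an upper bound, note that $I(N;H''\mid\mathcal F,Z'')\le I(X;H\mid Z)=o(G)$. The coordinates of $Z''$ are independent given $(N,\mathcal F)$. Hence
$$\mathcal I\le o(G)+\sum_i\mathbb E\int\mathcal D(u_i^2)\,dz,$$
where $\mathcal D$ is taken under $[N\mid\mathcal F]$ at each fixed $z$.

We next replace $u_i$ by $\tilde u_i$. Let
$$\delta_i=\mathbb E\int|u_i^2-\tilde u_i^2|\,dz\le2\,\mathbb E\|u_i-\tilde u_i\|,\qquad\delta_i\le2.$$
If $\delta_i=0$ no replacement is needed. Otherwise write $u_i^2=a+b$ and $\tilde u_i^2=a+\tilde b$, where $a$ is their minimum. The functional $\mathcal D$ is convex and homogeneous, so $\mathcal D(u_i^2)\le\mathcal D(a)+\mathcal D(b)$. The bound on binary entropy gives
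$$\mathcal D(a)\le\mathcal D(a)+\mathcal D(\tilde b)\le\mathcal D(\tilde u_i^2)+2\big(\mathbb E[\tilde u_i^2\mid\mathcal F]\,\mathbb E[\tilde b\mid\mathcal F]\big)^{1/2}.$$
The last term has expected integral at most $2\sqrt{\delta_i}$.

For any $\mathcal F$-measurable $y>0$ we have $\mathcal D(b)\le\mathbb E[b\log(b/y)+y\mid\mathcal F]$. Take $y=\delta_i\zeta(z-Z_i)$, and use $b\le q_{X,i}$ together with (3). With $\Gamma_i$ evaluated at $(Z_i,Z_i'')$, this gives
$$\mathbb E\int\mathcal D(b)\,dz\le\sqrt{\delta_i\,\mathbb E\Gamma_i^2}+C\sqrt{\delta_i}.$$
By Cauchy–Schwarz, the total replacement error is at most $C(G\sum_i\delta_i)^{1/2}$. Applying (F4) to $\tilde u_i$ now yields
$$\limsup\mathcal I/G\le2(1-\rho^2)\sum_jje^{-2js}\beta_j+C\Big(\sum_j(1-e^{-js})^2\beta_j\Big)^{1/4}.$$
Let $s\to0$, compare with (10), and let $\tau\to0$. This proves $V_\infty\le4\mathcal E$.

*Step 4: The response of a test function.* Let $\psi$ be bounded, with mean zero and variance one under $\mathcal N(0,1)$. Put $R_i=\mathbb E[\psi(\xi_i)\mid X,X']$. We claim that
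$$\limsup_{\tau\to0}\frac{\mathcal A(R_i^2)}{\tau}\le\frac12\limsup V(\psi).\tag{11}$$

Fix $0<c<1/\|\psi\|_\infty$. Given $(X,Z)$, draw signs $U_i$ with means $c\psi(\xi_i)$, independently of one another and of everything else. Given $X$, the vector $U$ is uniform on the cube, and $[Z\mid X,U]$ is a product law. Independence and Pinsker's inequality give
$$I(U;v\mid X)\ge\sum_iI(U_i;v\mid X)\ge\frac{c^2}2\sum_i\mathbb ER_i^2.\tag{12}$$

Let $p^\circ$ be the density of $[v^\circ\mid X,U]$, and let $\Lambda$ be its log ratio to the density of $\mathcal N(\sqrt t\,m(X),I)$. By (5) and convexity of relative entropy,
$$I(U;v\mid X)\le o(G)+\mathbb E\Lambda(v).$$
We may replace $v$ by $v^\circ$, by an argument in the manner of [20]. Indeed, $\nabla\log p^\circ(y)=\mathbb E[\sqrt tH-y\mid X,U,v^\circ=y]$. The likelihood decreases in $|y-\sqrt tH|$, so
$$|\nabla\log p^\circ(y)|^2\le\mathbb E\big[|y-\sqrt tH|^2\mid X,U\big].$$
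Thus $\mathbb E|\Lambda(v)-\Lambda(v^\circ)|\le C(G\,\mathbb E|v-v^\circ|^2)^{1/2}=o(G)$. By (F5),
$$\mathbb E\Lambda(v^\circ)=\tfrac12tVG-I(H;v^\circ\mid X,U)\le\tfrac t2\,\mathbb E\big|\mathbb E[H\mid X,U,v^\circ]-m(X)\big|^2 .$$

Split the last norm orthogonally at $\mathbb E[H\mid X,U]$. Since $I(Z;v^\circ\mid X,U)\le tVG/2$, Lemma 3 bounds one part by $C(\varepsilon+\tau^{1/4})G$. For the other part, the Walsh coefficient of $\mathbb E[H\mid X,U]$ on a set $S$ is $c^{|S|}\mathbb E[H\prod_{i\in S}\psi(\xi_i)\mid X]$. Bessel's inequality gives
$$\mathbb E\big|\mathbb E[H\mid X,U]-m(X)\big|^2\le\big(c^2V(\psi)+c^4V\big)G.$$
Combining these estimates with (12),
$$\mathcal A(R_i^2)\le t\big(\limsup V(\psi)+c^2V_\infty+C\tau^{1/4}/c^2\big).$$
Divide by $\tau$, let $\tau\to0$, and then let $c\to0$. This proves (11).

*Step 5: The bound $4\mathcal E\le\lim(V(e_1)+V(e_2))$.* Approximate $e_1,e_2$ in Gaussian $L^2$ by smooth functions $\psi_1,\psi_2$ with mean zero, variance one and compactly supported derivatives. The matrix $K_{ab}=\mathbb E\psi_ae_b$ then satisfies $\|K-I\|\le\eta$, with $\eta$ as small as we wish. Write $\psi=(\psi_1,\psi_2)$.

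Fix a coordinate $i$, and use primes for the encoder parameters at $X'$. Define
$$\Delta=\Big(\frac{\mu_i-\mu_i'}{\sigma_i'},\ \sqrt2\Big(\frac{\sigma_i}{\sigma_i'}-1\Big)\Big).$$
The two standardizations of a point $z$ are related by $\xi'=\Delta_1+(1+\Delta_2/\sqrt2)\xi$. On the event $d_i\le\kappa$, for small $\kappa$, three estimates hold:

* $|\Delta|=2d_i(1+O(\kappa))$, by the formula for the Hellinger distance between Gaussians.
* $\sup_z|\psi(\xi')-\psi(\xi)|\le C_\psi|\Delta|$, because the derivative of $\psi$ has compact support.
* $\int(\psi(\xi')-\psi(\xi))\,dq_{X,i}=K\Delta+O_\psi(|\Delta|^2)$, by Taylor expansion and Gaussian integration by parts.

Put $R_i=\int\psi(\xi)\,dr_i$ and $R_i'=\int\psi(\xi')\,dr_i$. These vectors have the same law, by exchangeability. On $d_i\le\kappa$,
$$|R_i'-R_i-K\Delta|\le C_\psi\kappa\big(|\Delta|+\mathrm{TV}(r_i,q_{X,i})\big).$$
By (8) and Pinsker's inequality, $\mathcal A(\mathrm{TV}(r_i,q_{X,i})^2)\le C\tau$. Minkowski's inequality gives
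$$(1-\eta-C_\psi\kappa)\,\mathcal A(d_i^2\mathbf 1\{d_i\le\kappa\})^{1/2}\le\mathcal A(|R_i|^2)^{1/2}+C_\psi\kappa\sqrt\tau .$$
Divide by $\sqrt\tau$ and let $\tau\to0$, using (9) and (11). Then let $\kappa\to0$. We obtain
$$4(1-\eta)^2\mathcal E\le\limsup V(\psi_1)+\limsup V(\psi_2).$$
Finally let $\psi_a\to e_a$. Together with Step 3, this proves the proposition. ∎

## A.3 Proof of Theorem 1

*Step 1: Reduction to a regular triple.* As in [19], we study the law of the selected particle. Given $X$, the subprobability density of $\tilde Z$ on $\{J=j\}$ is at most $n_jq_j$. The weighted average of the log weights is at least the logarithm of their mean, so $\mathbb E\log w(X,\tilde Z)\ge\mathcal L$. Therefore
$$\mathrm{KL}\big([X,\tilde Z]\,\|\,p\big)\le\varepsilon G,\qquad\mathbb E\,\mathrm{KL}\big([\tilde Z\mid X,J]\,\|\,q_J\big)\le\mathbb E\log\frac{n_J}{\mathbb P(J\mid X)}\le\log n\le\varepsilon G.$$
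Since $\mathrm{ent}(J)\le\log n$, the first inequality implies
$$\mathbb E\,\mathrm{KL}\big([X\mid\tilde Z,J]\,\|\,\mathcal N(H,I)\big)\le2\varepsilon G.\tag{13}$$
Expanding it in the other order gives
$$\mathbb E\,\mathrm{KL}\big([\tilde Z\mid X,J]\,\|\,\mathcal N(0,I)\big)\le2\varepsilon G+\mathrm{ent}(X)\le CG.$$
Apply (F6) to $q_J$ and the prior. This gives $\mathbb E\sum_i\log\cosh(\log\sigma_i)\le CG$, and hence (1).

From now on, condition every law and information quantity on $J$, and average over $J$. The proofs in A.1 and A.2 use only averaged bounds, so they apply unchanged under this convention.

By (F1), couple $\tilde Z$ to $Z\sim q_J(\cdot\mid X)$ so that they agree outside a set $S$ with $\mathbb E|S|\le C\sqrt\varepsilon\,G$. Resample $Z$ given $(X,J,S,Z_{-S})$, which makes the two conditionally independent. Lemma 1, used in both directions, gives
$$I(X;Z\mid\tilde Z,J)+I(X;\tilde Z\mid Z,J)\le C\varepsilon^{1/4}G.$$
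Together with (13) and $H=f(\tilde Z)$, this shows that $(X,Z,H)$ is $C\varepsilon^{1/4}$-regular. For $n=1$ we simply take $Z=\tilde Z$.

The quantity $V-V(e_1)-V(e_2)$ is the normalized squared residual of the conditional projection of $H$ onto $1$, $\xi_i$ and $\xi_i^2-1$. So Proposition 2 proves (i).

*Step 2: Gaussian marginals.* Choose $g$ uniformly at random. Let $P_g$ be coordinate $g$ of the approximation in (i), including $m_g$. By (4) and (i),
$$P_g=X_g-N_g+o_{L^2}(1),\qquad H_g=X_g-N_g+o_{L^2}(1).$$
Thus $H_g^2$ and $P_g^2$ are uniformly integrable. Also, $\limsup\mathbb P(|P_g|>y)\le C_\lambda e^{-\lambda y}$ for all $\lambda,y>0$.

Any quadratic $F(u)=bu^2+au+c$ with $b\ne0$ satisfies
$$\mathbb P(|F(\xi_1)|>y)\ge\mathbb P\big(\xi_1>\sqrt{1+2y/|b|}\big).\tag{14}$$
This is immediate if $\max(|F(u_0)|,|F(-u_0)|)>y$ for all $u_0\in[0,1]$. Otherwise choose $u_0\in[0,1]$ where that fails. Then (14) follows from
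$$F(u)+F(-u)-F(u_0)-F(-u_0)=2b(u^2-u_0^2).$$

Let $b_*=\max_i|b_{ig}|$. Apply (14) in a maximizing coordinate, conditionally on the others. For every $b_0>0$,
$$\limsup\mathbb P(b_*\ge b_0)\le\frac{C_\lambda e^{-\lambda y}}{\mathbb P(\xi_1>\sqrt{1+2y/b_0})}.$$
Taking $\lambda>1/b_0$ and $y\to\infty$ shows that $b_*\to0$ in probability.

For $r\ge3$, the $r$th cumulant of $a\xi_1+b(\xi_1^2-1)$ is $2^{r-1}(r-1)!\,b^r+2^{r-3}r!\,a^2b^{r-2}$. So the $r$th conditional cumulant of $P_g$ is at most $C_rb_*^{r-2}\operatorname{Var}(P_g\mid X,J)$ in absolute value. By the method of moments, the $\mathcal W_2$ distance from $[P_g\mid X,J]$ to the Gaussian with the same mean and variance tends to zero in probability. Uniform integrability gives convergence in mean square. Part (i) lets us replace $P_g$ by $H_g$. ∎

## A.4 Proof of Proposition 1

The true pair satisfies $\mathbb E(X_1-H_1^*)^2=1$. Its mutual information is $I_*=\mathrm{ent}(X_1)-\frac12\log(2\pi e)$, where $\pi$ in $2\pi e$ is the numerical constant. The rate-distortion theorem for finite-variance sources [21] therefore gives codewords $c_1,\dots,c_L$ and an index map $\ell$ with
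$$\log L\le GI_*+o(G),\qquad\mathbb E|X-c_{\ell(X)}|^2\le G+o(G).$$
Project the codewords onto the ball of squared radius $G(\mathbb EX_1^2+1)$. This cannot increase the error when $X$ lies in the ball. Outside the ball it costs $o(G)$, by the $L^1$ law of large numbers.

Take $k=1$. Let $f(z)$ be the codeword whose index is nearest to $Lz$, and let $q(\cdot\mid x)=\mathcal N(\ell(x)/L,(GL)^{-2})$. Its divergence from the prior is at most $\log(GL)+1$. Decoding fails with probability at most $2e^{-G^2/8}$. The ELBO is thus at least
$$-GI_*-\tfrac G2\log(2\pi e)-o(G)=-\mathrm{ent}(X)-o(G).$$
Any additional latent coordinates can be left at their prior. ∎

## A.5 Proof of Theorem 2

*Part (i).* The lower bound follows from Theorem 1(ii) and the triangle inequality. Since $\pi_x(dh)\propto e^{xh-h^2/2}\pi(dh)$, the law $\pi_x$ is Gaussian only if $\pi$ is. Gaussian laws form a closed set in $\mathcal W_2$, so the bound is positive.

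*Part (ii).* The next two paragraphs hold for every $M$. In (4), $N$ is independent of $H$. For real $a,b$, it follows that
$$\frac1G\sum_ge^{\mathrm i(aH_g+bN_g)}-e^{-b^2/2}\,\frac1G\sum_ge^{\mathrm iaH_g}\to0$$
in probability. For $a=b$, the first average is within $o_{\mathbb P}(1)$ of the empirical characteristic function of the $X_g$. That function tends to $\hat\pi(a)e^{-a^2/2}$, so $G^{-1}\sum_ge^{\mathrm iaH_g}\to\hat\pi(a)$. Consequently,
$$\text{the empirical law of }(X_g,H_g)_{g\le G}\text{ tends weakly, in probability, to }[X_1,H_1^*].\tag{15}$$
By the uniform integrability in A.3, expected averages of continuous functions of quadratic growth also converge.

Choose a nonzero, compactly supported Lipschitz function $\phi\ge0$ that vanishes on the support of $\pi$. Let $g$ be uniform. By (15) and Theorem 1(ii),
$$\mathbb E\int\phi\,d\mathcal N(m_g,s_g^2)\to0.$$
The integral is bounded away from zero on each set $\{|m_g|\le K,\ 1/K\le s_g\le K\}$. Thus $s_g\to0$ in probability, and uniform integrability gives
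$$\mathbb E|H-m|^2=\sum_g\mathbb Es_g^2=o(G).\tag{16}$$

For $M=1$, (16) implies $\mathbb E|\hat m-H|^2=o(G)$. The procedure is independent of $H^*$ given $X$. Applying $m_*$ coordinatewise and using (15),
$$\frac1G\mathbb E|H-H^*|^2=\mathrm{mmse}+\frac1G\mathbb E|H-m_*(X)|^2\to2\,\mathrm{mmse}.$$

*Part (iii).* Put $B_g=\mathbf 1_A(H_g)$. The number $\hat p_g$ is a conditional expectation of $B_g$, given information that includes $X$. Hence
$$\mathbb E|\hat p_g-B_g|=2\,\mathbb E\hat p_g(1-\hat p_g)\le2\,\mathbb P\big(B_g\ne\mathbf 1_A(m_g)\big).$$
By (15), (16) and the absence of mass near $\pm\delta$, we get $\sum_g|\hat p_g-B_g|=o_{\mathbb P}(G)$.

The number of selected genes is at most
$$\frac{\sum_g\hat p_g}{1-\alpha}=\frac{G\pi(A)}{1-\alpha}+o_{\mathbb P}(G).$$
Every gene with $\hat p_g\ge1-\alpha$ is selected. So the number of false discoveries is at least $\sum_gB_g\mathbf 1\{H_g^*\notin A\}-o_{\mathbb P}(G)$. By conditional independence and (15), this equals
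$$\sum_gB_g(1-\pi_{X_g}(A))+o_{\mathbb P}(G)=G\,\mathbb E\big[\pi_{X_1}(A)(1-\pi_{X_1}(A))\big]+o_{\mathbb P}(G).$$
Dividing proves the claim. ∎

## A.6 Proof of Theorem 3

We use a noisy copy of the source, as in Ozarow's converse for multiple descriptions [22]. Constants may now depend on $\pi$ and $M$, and we may assume $\mathrm{mmse}>0$.

Let $\omega_j=\mathbb P(J=j\mid X)$ and $m^j=\mathbb E[H\mid X,J=j]$. Then $\mathbb E[\hat m\mid X]=\sum_j\omega_jm^j$. By Jensen's inequality it suffices to prove
$$\liminf\frac1G\,\mathbb E\Big|\sum_j\omega_jm^j-m_*(X)\Big|^2\ge\frac{\mathrm{mmse}}M.\tag{17}$$

*Step 1: Fixing the weights.* Partition the simplex into finitely many cells of $\ell^1$ diameter at most $\eta<1/(4M)$. Pass to a subsequence on which all cell probabilities converge. Let $E$ be the event that $\omega$ lies in a given cell of positive limiting probability.

Choose a point of that cell, and call $j$ *active* if its $j$th coordinate is at least $2\eta$. Let $\bar\omega$ be that point, restricted to the active indices and renormalized. On $E$, active indices have $\omega_j\ge\eta$, and the others have $\omega_j\le3\eta$.

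Draw $X\sim p_*(\cdot\mid E)$. Given $X$, draw independent $H^j\sim[H\mid X,J=j]$ for the active $j$. The law of $(X,H^j)$ is that of $(X,H)$ conditioned on an auxiliary event, which occurs with conditional probability $\eta\mathbf 1_E\mathbf 1\{J=j\}/\omega_j$. This event has probability $\eta\,\mathbb P(E)$, bounded away from zero.

Hence (15), (16) and uniform integrability carry over to $(X,H^j)$. Revealing the indicator of the event adds at most $\log2$ to (13), so also
$$\mathbb E\,\mathrm{KL}\big([X\mid H^j]\,\|\,\mathcal N(H^j,I)\big)=o(G).\tag{18}$$

*Step 2: The information in the draws.* Let $Y=X+\sqrt\tau\,W$ with fresh standard normal $W$. Write $p_*(x\mid y)$ for the conditional density of $X$ given $Y$ when $X\sim p_*$. Write $\varphi(x\mid y,h)$ for the same density when $X\sim\mathcal N(h,I)$. By (18) and the chain rule,
$$I(X;H^j\mid Y)\le o(G)+\mathbb E\log\frac{\varphi(X\mid Y,H^j)}{p_*(X\mid Y)}.$$
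The logarithm is a sum over genes of a continuous function of quadratic growth. By (15), its normalized expectation tends to $I(X_1;H_1^*\mid Y_1)$ under the true model. By (F5), this limit is $\tau\,\mathrm{mmse}/2+o(\tau)$. Conditional independence of the $H^j$ gives
$$\limsup\frac1GI\big(X;(H^j)_j\mid Y\big)\le\tfrac12M\tau\,\mathrm{mmse}+o(\tau).\tag{19}$$

*Step 3: Their correlation with the source.* Let $e(Y)$ be the mean of $p_*(\cdot\mid Y)$, and put $D=\sum_j\bar\omega_jH^j-m_*(Y)$. By (15),
$$\frac1G\mathbb E\langle X-e(Y),D\rangle\to\mathbb E\operatorname{Cov}(X_1,H_1^*\mid Y_1)=\frac\tau{1+\tau}\mathbb E\operatorname{Var}(H_1^*\mid Y_1)=\tau\,\mathrm{mmse}+o(\tau).\tag{20}$$
Because $\pi$ has bounded support, $-\nabla_x^2\log p_*(x\mid y)\succeq(1/\tau-C)I$. Conditioning on $E$ changes this conditional law by expected divergence at most $\log(1/\mathbb P(E))$. For small $\tau$, (F3) and Cauchy–Schwarz give
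$$\big(\mathbb E\langle X-e(Y),D\rangle\big)^2\le\frac{2\tau}{1-C\tau}\Big(I\big(X;(H^j)_j\mid Y\big)+\log\frac1{\mathbb P(E)}\Big)\mathbb E|D|^2 .$$
Insert (19) and (20). Replace $H^j$ by $m^j$ using (16), and replace $m_*(Y)$ by $m_*(X)$ using that $m_*$ is Lipschitz. Letting $\tau\to0$ gives
$$\liminf\frac1G\,\mathbb E\Big[\Big|\sum_j\bar\omega_jm^j-m_*(X)\Big|^2\,\Big|\,E\Big]\ge\frac{\mathrm{mmse}}M .$$

It remains to restore the weights. For active indices, $\limsup G^{-1}\mathbb E[|m^j|^2\mid E]\le\mathbb E(H_1^*)^2$. So replacing $\bar\omega_j$ by $\omega_j$ changes the normalized $L^2$ norm by $O(\eta)$. Over all cells, the inactive indices contribute $O(\sqrt\eta)$, because
$$\mathbb E\big[\omega_j^2|m^j|^2\mathbf 1\{\omega_j\le3\eta\}\big]\le3\eta\,\mathbb E|H|^2\le C\eta G.$$
Summing over the cells of positive limiting probability and letting $\eta\to0$ proves (17). ∎
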